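# ON STOCHASTIC CONTEXTUAL BANDITS WITH KNAPSACKS AT THE CRITICAL BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regret bounds for contextual bandits with knapsacks (CBwK) over general classes become vacuous when the budget $B$ falls to about $\sqrt T$. We determine how much can be earned at this scale, with exact constants. Consider $A$ actions, $N$ policies or models, and optimal value $W\le B=o(T)$, with $\log N\gg\log T$. We prove that, at and above the critical scale, the best guaranteed reward is asymptotically the root $R$ of

$$(R+B)(W+B)\,\mathrm{kl}\!\left(\frac{W}{W+B},\frac{R}{R+B}\right)=(A-1)\,T\log N .$$

For larger budgets this gives minimax regret $(1+o(1))\sqrt{2(W/B)(A-1)T\log N}$. For smaller budgets we find the exponential rate at which the competitive ratio decays to that of random play. When $W\gg B$, we prove a phase transition: a constant fraction of the optimum is attainable exactly when $BW$ exceeds $(A-1)T\log N$. The upper bounds come from a single-stage primal–dual algorithm that needs no strict feasibility. The matching lower bounds hold even with a null action.

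## 1 INTRODUCTION

In CBwK, a learner responds to $T$ random contexts with actions that earn rewards and consume resources. Play ends when a resource runs out. In pricing, crowdsourcing and content moderation, the budget $B$ is far smaller than $T$, so exploration uses up the resource that the learner is trying to allocate.

A sequence of papers has lowered the budget needed for a regret guarantee. Guo & Liu (2025) reach $B=\Omega(\sqrt T)$ with a single-stage algorithm, AUPD. Its bound is weaker without strict feasibility, and they ask for a lower bound in that case. At $B\approx\sqrt T$, however, both of their bounds are at least of the order of the optimal value OPT. Badanidiyuru et al. (2014) show that regret $\Omega(\mathrm{OPT})$ is unavoidable there.

Regret $\Omega(\mathrm{OPT})$ is compatible with earning most of the optimum, and also with earning almost none of it. The difference matters: the largest gaps between algorithms in the experiments of Guo & Liu (2025) occur at these budgets. We therefore ask:

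*What fraction of the optimum can be guaranteed at a given small budget, and does strict feasibility change that fraction?*

Our contributions are as follows.

**Algorithm:** The Tangent Primal–Dual algorithm (TPD) keeps exponential weights over policies and virtual queues over resources. Its new component is the map from policy weights to action probabilities. This map is tuned by a tangent line to a gambler's-ruin probability, and it loses no constant factor on rarely recommended actions.

**Theoretical Results:** Put $\Xi=(A-1)T\log N$ and $\kappa=\Xi/(B\cdot\mathrm{OPT})$.

1. For $\mathrm{OPT}\le B$ and bounded $\kappa$, we determine the minimax regret up to a factor $1+o(1)$ (Theorem 1). When $\mathrm{OPT}=B$, the optimal competitive ratio $\rho$ solves $(1+\rho)\log\frac{(1+\rho)^2}{4\rho}=\kappa$.
2. For $\mathrm{OPT}\gg B$, the ratio stays positive when $\kappa<1$ and tends to zero when $\kappa\ge1$ (Theorem 2).
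3. For $\mathrm{OPT}\le B$ and $\kappa\to\infty$, the ratio is $\max\{e^{-\kappa},B/T\}^{1+o(1)}$ (Theorem 3).

Each answer is the same with and without strict feasibility.

| Reference | Regret | Ratio at the critical budget | Feasibility |
|---|---|---|---|
| Agrawal et al. (2016) | $\tilde O\big((1+\frac{\mathrm{OPT}}{B})\sqrt{\Xi}\big)$ | No guarantee | Null action |
| Guo & Liu (2025) | $\tilde O\big((1+\frac{\mathrm{OPT}}{\delta B})\sqrt T\big)$ | No guarantee | Relative margin $\delta$ |
| Guo & Liu (2025) | $\tilde O\big(\sqrt T+\mathrm{OPT}\cdot T^{1/4}/\sqrt B\big)$ | No guarantee | No margin |
| TPD, $\mathrm{OPT}\le B$ | $(1+o(1))\sqrt{2\,\Xi\,\mathrm{OPT}/B}$ as $\kappa\to0$, tight | Exact | No margin |

Table 1: Comparison with the closest upper bounds. Guo & Liu (2025) assume a confidence oracle in place of a finite class.

### RELATED WORK

**CBwK with general classes.** Badanidiyuru et al. (2014) introduced the policy-class model, and Agrawal et al. (2016) gave an oracle-efficient algorithm for it. The former paper contains the closest lower bound: regret is $\Omega(\mathrm{OPT})$ when $\mathrm{OPT}\le B\le\sqrt{AT}/2$. Realizable models are treated by Han et al. (2023), Slivkins et al. (2023), Chzhen et al. (2023) and Guo & Liu (2025). Sarkar & Sinha (2026) allow adversarial contexts and let play continue after the budget is spent. These papers give orders of growth. The competitive ratios of Immorlica et al. (2022) concern adversarial arrivals, whereas our arrivals are i.i.d. and the loss comes from learning.

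**Exact constants and one-sided feedback.** With full information, the minimax regret is asymptotically $\sqrt{(T/2)\log N}$ (Cesa-Bianchi et al., 1997). Theorem 1 is an analogue for CBwK that also covers regret proportional to OPT. Our hard instance is a noisy, budgeted form of apple tasting (Helmbold et al., 2000). Experts that rarely act also drive the lower bounds of Chase & Mehalel (2024).

**Techniques.** The weight update is that of Exp4 (Auer et al., 2002), applied to Lagrangian payoffs as in Immorlica et al. (2022). Exponential weights over resources, with time counted as a resource, come from Badanidiyuru et al. (2018). Optimizing the sampling distribution separately from the weights is the idea behind exploration by optimisation (Lattimore & Szepesvári, 2020).

## 2 STOCHASTIC CONTEXTUAL BANDITS WITH KNAPSACKS

There are $A\ge2$ actions, a countable context set, and $K\ge 1$ resources. Each resource has integer budget $B\ge1$, and $b=B/T$. In round $t$ the learner sees $x_t$, plays $a_t$, and observes a reward $\mathcal R_t$ and costs $\mathcal C_t^{(1)},\dots,\mathcal C_t^{(K)}$.

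Let $\tau$ be the first round in which some cumulative cost reaches $B$, or $T$ if there is no such round. The learner earns $\mathrm{REW}=\mathbb E\sum_{t\le\tau}\mathcal R_t$.

The learner is given a class $\Pi$ of $N$ policies, where $\pi(x,a)$ is the probability of action $a$ in context $x$. Let $\nu^*$ be the largest mean reward per round among mixtures of $\Pi$ whose mean costs are all at most $b$. Put $\mathrm{OPT}=T\nu^*$. Corollary 2 covers the realizable formulation.

**Assumption 1** *Contexts are i.i.d. Given the past and $(x_t,a_t)=(x,a)$, the outcome has a fixed law on $[0,1]^{1+K}$ with means $r(x,a)$ and $c^{(k)}(x,a)$. Some mixture of $\Pi$ has all mean costs at most $b$.*

Rewards and costs may be correlated, and no slack in the constraints is required.

**Minimax reward:** For a value $W$, define

$$R^*=\inf_{|\Pi|=N}\ \sup_{\text{learners}}\ \inf_{\text{instances with }\mathrm{OPT}=W}\mathrm{REW}.$$

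Then $W-R^*$ is the minimax regret and $R^*/W$ is the optimal competitive ratio. All parameters may depend on $T$.

**Assumption 2** *As $T\to\infty$, we have $W\ge1$, $W+B=o(T)$ and $\log N=\omega(\log(AKT))$.*

**Information function:** Recall that $\Xi=(A-1)T\log N$ and $\kappa=\Xi/(BW)$. For $0<R\le W$, let

$$v=\frac W{W+B},\qquad y=\frac R{R+B},\qquad \Gamma(R)=(R+B)(W+B)\,\mathrm{kl}(v,y),$$

where $\mathrm{kl}$ is the Bernoulli relative entropy. Equivalently,

$$\Gamma(R)=(R+B)\Big[W\log\frac WR-(W+B)\log\frac{W+B}{R+B}\Big].\tag{1}$$

The following facts are proved in Appendix A.

**Lemma 1** *The function $\Gamma$ has these properties.*

*(a) It is convex and decreases strictly from $\infty$ to $0$ on $(0,W]$.*

*(b) $B(\sqrt W-\sqrt R)^2\le\Gamma(R)\le B(W-R)^2/R$.*

*(c) If $W\le B$, then $BW(\log(W/R)-2)\le\Gamma(R)\le(R+B)W\log(W/R)$.*

*(d) As $R/W\to1$, $\Gamma(R)=(1+o(1))B(W-R)^2/(2W)$, uniformly in $B$.*

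We write $R_0$ for the unique root of $\Gamma(R_0)=\Xi$.

## 3 TANGENT PRIMAL–DUAL ALGORITHM FOR CBWK

Define $g_\mu(\alpha)=(1-e^{-\mu\alpha})/(e^\alpha-1)$. Call a triple $(\mu,\lambda,\theta)$ of positive numbers *admissible* if

$$(1+\theta\alpha)\,g_\mu(\alpha)\ge\lambda-\theta\alpha\qquad\text{for all }\alpha>0.\tag{2}$$

Letting $\alpha\to0$ shows that $\lambda\le\mu$. Here $\mu$ is the price that policies pay per unit of resource, and $\lambda$ is the price that the analysis credits to the learner. The parameter $\theta$ measures the cost of importance weighting. TPD has two components.

- **Tangent Sampling:** With a small budget, most useful actions carry little policy weight. Their importance-weighted updates are large, so a second-order expansion of the exponential is inaccurate. Rule (3) chooses each probability so that the exact growth of the weights is controlled.
- **Budget Pacing:** Time is treated as resource $0$, with cost $\mathcal C^{(0)}_t=b$. The virtual queues merge all resources into one cost $S_t\in[0,1]$. Whichever resource ends the game, the total of $S_t$ is at least about $B$. This is why no feasibility margin is needed.

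---

**Algorithm 1 Tangent Primal–Dual Algorithm for CBwK**

1. **Initialization:** Take an admissible triple and $\eta>0$. Set $\beta=\sqrt{2\log(K+1)/B}$, $w_1(\pi)=1$ for $\pi\in\Pi$, and $Q_1^{(k)}=0$ for $0\le k\le K$.
2. **for** $t=1,\dots,\tau$ **do**
3. **Tangent Sampling:** Let $\phi_t(a)=\sum_\pi w_t(\pi)\pi(x_t,a)/\sum_\pi w_t(\pi)$. Find $\alpha_t(a)>0$ with
$$\phi_t(a)\big(e^{\alpha_t(a)}-1\big)=\eta\big(1+\theta\alpha_t(a)\big).\tag{3}$$
Set $u_t(a)=\eta/\alpha_t(a)$, or $u_t(a)=0$ if $\phi_t(a)=0$. Play $a$ with probability $u_t(a)/Z_t$, where $Z_t=\sum_au_t(a)$.
4. **Budget Pacing:** Set
$$S_t=\frac{\sum_{k=0}^Ke^{\beta Q_t^{(k)}}\mathcal C_t^{(k)}}{\sum_{k=0}^Ke^{\beta Q_t^{(k)}}},\qquad Q_{t+1}^{(k)}=Q_t^{(k)}+\mathcal C_t^{(k)}-b.$$
5. **Weight Update:** Set $w_{t+1}(\pi)=w_t(\pi)\exp\big(\pi(x_t,a_t)\,\alpha_t(a_t)(\mathcal R_t-\mu S_t)\big)$.
6. **end for**

---

Equation (3) has a unique solution because $(1+\theta\alpha)/(e^\alpha-1)$ decreases from $\infty$ to $0$. The next lemma supplies the parameters. Appendix B proves it and gives them in closed form.

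**Lemma 2** *Let $0<R<W$. Either take $\Gamma_0=B(\sqrt W-\sqrt R)^2$, or suppose that $R\le B$ and take $\Gamma_0=\Gamma(R)$. In both cases there is an admissible triple with*

$$R<\lambda B\le\mu B<W,\qquad(\lambda B-R)(W-\mu B)=\theta\,\Gamma_0,\qquad\theta\ge y/2.\tag{4}$$

We say that TPD is *tuned to $(W,R)$* when it uses this triple and

$$\eta=\frac{W-\mu B}{\theta(A-1)T}.\tag{5}$$

## 4 MAIN RESULTS

Assumptions 1 and 2 hold throughout this section.

**Theorem 1** *Suppose that $R_0\le B$ and $\liminf R_0/W>0$. Both conditions hold whenever $W\le B$ and $\kappa=O(1)$. Then*

$$W-R^*=(1+o(1))(W-R_0).$$

*TPD tuned to $(W,R_0)$ earns at least $\min\{\mathrm{OPT},W\}-(1+o(1))(W-R_0)$ on every instance. The lower bound holds with one resource, a null action and a known context distribution.*

**Corollary 1** *Let $W\le B$.*

*(a) If $W=B$ and $\kappa>0$ is fixed, then $R^*/W\to\rho\in(0,1)$, where $(1+\rho)\log\frac{(1+\rho)^2}{4\rho}=\kappa$.*

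*(b) If $W=o(B)$ and $\kappa>0$ is fixed, then $R^*/W\to\rho\in(0,1)$, where $\rho-1-\log\rho=\kappa$.*

*(c) If $\kappa\to0$, the minimax regret is $(1+o(1))\sqrt{2(W/B)(A-1)T\log N}$.*

Parts (a) and (b) follow from (1). Part (c) follows from Lemma 1(b) and (d).

**Remark 1** *The equation $\Gamma(R)=\Xi$ counts information. Suppose that each non-null play either earns one unit or burns one unit. A learner that earns $R$ makes $R+B$ such plays. A fraction $(W+B)/((A-1)T)$ of them agree with the optimal policy, and each of these reveals $\mathrm{kl}(v,y)$ nats. Identifying that policy takes $\log N$ nats. Theorem 1 says that no other class or outcome law is harder.*

**Remark 2** *TPD does not need to know OPT. Given an upper bound $W\le B$, it attains the minimax regret over all instances with $\mathrm{OPT}\le W$. Its guarantee uses no margin, while the lower bound has the largest possible margin. For finite classes, this answers the question of Guo & Liu (2025): strict feasibility does not affect even the leading constant.*

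The next theorem allows $W>B$.

**Theorem 2** *(i) For any $W$, if $\limsup\kappa<1$, then*

$$(1-o(1))(W-R_0)\le W-R^*\le(1+o(1))(2\sqrt\kappa-\kappa)W.$$

*In particular, $R^*/W\ge(1-\sqrt\kappa)^2-o(1)$.*

*(ii) If $W/B\to\infty$ and $\liminf\kappa\ge1$, then $R^*/W\to0$.*

For $W\gg B$, the threshold budget is therefore $(A-1)T\log N/W$, with constant one. It can be polynomially smaller than $\sqrt T$. For $W\le B$ the ratio decays exponentially instead.

**Theorem 3** *Fix $A$ and $K$. If $W\le B$, $\log N=\omega(\log^2T)$ and $\kappa\to\infty$, then*

$$\log(W/R^*)=(1+o(1))\min\{\kappa,\ \log(T/B)\}.$$

## 5 THEORETICAL ANALYSIS

All lemmas in this section are non-asymptotic.

### 5.1 ONE-STEP DRIFT

**Lemma 3** *Let $(\mu,\lambda,\theta)$ be admissible, and let $\alpha>0$ satisfy $\phi(e^\alpha-1)=\eta(1+\theta\alpha)$. For all $r,c\in[0,1]$,*

$$\phi\big(e^{\alpha(r-\mu c)}-1\big)\le\eta\big(r-\lambda c+\theta\alpha\min\{1,r+c\}\big).$$

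*Proof.* The function $f(r,c)=\phi(e^{\alpha(r-\mu c)}-1)-\eta(r-\lambda c)$ is convex. We have $f(0,0)=0$ and $f(1,0)=\eta\theta\alpha$. By (2),

$$f(0,1)=\eta\big(\lambda-(1+\theta\alpha)g_\mu(\alpha)\big)\le\eta\theta\alpha.$$

Convexity gives the claim when $r+c\le1$.

If $r+c>1$, put $d=(r+c-1)/(1+\mu)$ and $(r',c')=(r-\mu d,c-d)$. Then $r',c'\ge0$ and $r'+c'=1$. Hence $f(r,c)=f(r',c')-\eta(\mu-\lambda)d\le\eta\theta\alpha$. ∎

### 5.2 CONSUMPTION AT STOPPING

**Lemma 4** *On every sample path, $\sum_{t\le\tau}S_t\ge(1-\beta)B$.*

*Proof.* Consider $\sum_{k=0}^K\exp(\beta\sum_{s\le t}\mathcal C_s^{(k)})$. It starts at $K+1$ and grows in round $t$ by a factor of at most $1+(e^\beta-1)S_t$. At time $\tau$ some resource, possibly time, has consumed at least $B$. Therefore

$$\sum_{t\le\tau}S_t\ge\frac{\beta B-\log(K+1)}{e^\beta-1}\ge\Big(1-\frac\beta2\Big)B-\frac{\log(K+1)}\beta=(1-\beta)B.\qquad∎$$

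### 5.3 REWARD GUARANTEE

**Lemma 5** *Suppose that $A\theta\eta<1$ and $\delta:=A\theta\eta/(1-A\theta\eta)\le\lambda$. Then TPD satisfies*

$$(1+\delta)\mathrm{REW}\ge(1-\beta)\lambda B-\delta B-\frac{\log N}\eta+\min\{0,D\},$$

*where $D=\dfrac{\mathrm{OPT}}{1+A\eta/2}-(1+\delta)\big(\mu B+(A-1)\theta\eta T\big)$.*

*Proof.* Equation (3) reads $\phi=(u+\theta\eta)\,\alpha/(e^\alpha-1)$. Since $1-\alpha/2\le\alpha/(e^\alpha-1)\le1$, we have $\phi-\theta\eta\le u\le\phi+\eta/2$. Summing over actions gives

$$\frac1{1+A\eta/2}\le\frac1{Z_t}\le1+\delta.\tag{6}$$

Let $\mathbb E_t$ denote expectation given the history before $x_t$ is drawn.

**Total weight.** Let $\Phi_t=\sum_\pi w_t(\pi)$. Using $e^{pz}\le1+p(e^z-1)$ for $p\in[0,1]$ and then Lemma 3,

$$\frac1\eta\log\frac{\Phi_{t+1}}{\Phi_t}\le\mathcal R_t-\lambda S_t+\theta\alpha_t(a_t)\min\{1,\mathcal R_t+S_t\}.$$

Fix an action maximizing $u_t$. It has $u_t(a)\ge Z_t/A$, so $\theta\alpha_t(a)\le\delta$. Each of the other $A-1$ actions contributes at most $(u_t(a)/Z_t)\,\theta\alpha_t(a)=\theta\eta/Z_t$ to the expectation of the last term. Thus

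$$\frac1\eta\,\mathbb E_t\log\frac{\Phi_{t+1}}{\Phi_t}\le(1+\delta)\mathbb E_t\mathcal R_t-(\lambda-\delta)\mathbb E_tS_t+(1+\delta)(A-1)\theta\eta.\tag{7}$$

**Comparator weight.** Let $\xi$ be an optimal mixture, let $\pi^*=\sum_\pi\xi(\pi)\pi$, and put $\Psi_t=\sum_\pi\xi(\pi)\log w_t(\pi)$.

Let $s_t(x,a)$ be the mean of $S_t$ given the past and $(x_t,a_t)=(x,a)$. The queues are fixed before $x_t$ is drawn, so feasibility gives $\mathbb E_t\sum_a\pi^*(x_t,a)s_t(x_t,a)\le b$. Every action used by $\pi^*$ has $u_t(a)>0$. By (6),

$$\frac1\eta\,\mathbb E_t(\Psi_{t+1}-\Psi_t)=\mathbb E_t\sum_a\pi^*(x_t,a)\frac{r(x_t,a)-\mu s_t(x_t,a)}{Z_t}\ge\frac{\nu^*}{1+A\eta/2}-(1+\delta)\mu b.\tag{8}$$

**Summation.** The increments in (7) and (8) are integrable because $\mathbb E_t\alpha_t(a_t)\le(1+\delta)A\eta$. The event $\{t\le\tau\}$ is determined by the past, so we may sum over $t\le\tau$. Since $\Psi_1=0$, $\Phi_1=N$ and $\Psi_{\tau+1}\le\log\Phi_{\tau+1}$,

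$$(1+\delta)\mathrm{REW}\ge(\lambda-\delta)\,\mathbb E\sum_{t\le\tau}S_t-\frac{\log N}\eta+\frac{\mathbb E\tau}TD.$$

Lemma 4 and $0\le\tau\le T$ finish the proof. ∎

**Lemma 6** *Let TPD be tuned to $(W,R)$, and suppose that $\varepsilon:=W(W+B)/(RT)\le1/4$.*

*(i) If $\Xi\le\Gamma_0$, then $\mathrm{REW}\ge\min\{\mathrm{OPT},W\}-(1+10\varepsilon)(W-R)-\beta W$.*

*(ii) If $\Xi\le(1-\beta)\Gamma_0$ and $\mathrm{OPT}\ge(1+8\varepsilon)W$, then $\mathrm{REW}\ge(1-\beta-8\varepsilon)R$.*

*Proof.* Put $\Delta=W-R$. From (4) and (5),

$$\mu B+(A-1)\theta\eta T=W,\qquad\frac{\log N}\eta=(\lambda B-R)\frac\Xi{\Gamma_0},\qquad A\theta\eta\le\frac{2\Delta}T\le\frac12.$$

Hence $\delta\le4\Delta/T\le4\varepsilon$. Using also $\theta\ge y/2$,

$$\delta(W+B)\le4\varepsilon\min\{\Delta,R\},\qquad A\eta/2\le2\varepsilon\Delta/W.$$

In particular $\delta\le R/B<\lambda$, so Lemma 5 applies.

For (i), put $W'=\min\{\mathrm{OPT},W\}$. Then $\min\{0,D\}\ge W'-W-2\varepsilon\Delta-\delta W$. Since $\lambda B\le W$,

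$$(1+\delta)\mathrm{REW}\ge W'-(1+6\varepsilon)\Delta-\beta W.$$

The right side is at most $W$, so dividing by $1+\delta$ loses at most $\delta W\le4\varepsilon\Delta$.

For (ii), we have $(1+\delta)(1+A\eta/2)\le1+8\varepsilon$, so $D\ge0$. Then $(1+\delta)\mathrm{REW}\ge(1-\beta)R-\delta B\ge(1-\beta-4\varepsilon)R$. Dividing by $1+\delta$ gives the claim. ∎

### 5.4 LOWER BOUND

A learner can choose contexts that test its favourite policies. The next lemma shows that, for some true policy, this does not help until almost $\log N$ nats have been collected. Its proof is in Appendix C.

**Lemma 7** *Let $0<R<W$, $W+B\le T/2$ and $0<\gamma\le1$. Put*

$$q=\frac{W+B}{(A-1)T},\qquad\chi=\frac{(1+\gamma)(W/R)^\gamma}{1-q}\cdot\frac{\Gamma(R)}{(A-1)T}.$$

*If $\chi<B$ and $\log N\ge\dfrac\chi{1-\chi/B}+\dfrac{12\log(AT)}\gamma$, then*

$$R^*\le R+q(W-R)+1/T.\tag{9}$$

We will use the following consequence under Assumption 2.

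(∗) *Fix $\rho_0,\epsilon\in(0,1)$. If $\rho_0W\le R<W$ and $\Gamma(R)\le(1-\epsilon)\Xi$, then (9) holds for all large $T$.*

To see this, fix $\gamma$ with $(1+\gamma)\rho_0^{-\gamma}\le1+\epsilon$. Then $\chi\le(1-\epsilon^2+o(1))\log N$. Lemma 1(b) gives $\chi/B=O(W/T)=o(1)$. Finally, $\log(AT)=o(\log N)$.

### 5.5 PROOFS OF THE THEOREMS

We first record two estimates. Suppose that $R/W$ is bounded away from zero and $\Xi\le B(W-R)^2/R$. Then $\varepsilon\to0$, and

$$(W-R)^2\ge R\log N\to\infty,\qquad\Big(\frac{\beta W}{W-R}\Big)^2\le\frac{2\varepsilon\log(K+1)}{\log N}\to0.\tag{10}$$

**Proving Theorem 1:** If $W\le B$, Lemma 1(c) gives $R_0/W\ge e^{-\kappa-2}$. This verifies the stated sufficient condition.

By Lemma 1(b), estimates (10) hold at $R_0$. Lemma 6(i) with $\Gamma_0=\Gamma(R_0)$ gives the guarantee for TPD.

For the lower bound, fix $\epsilon\in(0,1)$ and put $R=R_0+\epsilon(W-R_0)$. Convexity gives $\Gamma(R)\le(1-\epsilon)\Xi$. By (∗) and (10),

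$$R^*\le R_0+(\epsilon+o(1))(W-R_0).$$

Let $\epsilon\to0$. This part does not use $R_0\le B$. ∎

**Proving Theorem 2:** For (i), take $R=(1-\sqrt\kappa)^2W$, so that $B(\sqrt W-\sqrt R)^2=\Xi$. Lemma 6(i) and (10) give the upper bound on regret. Lemma 1(a) and (b) give $R_0\ge R$, so the preceding lower-bound argument applies.

For (ii), fix $\rho\in(0,1)$. Expanding (1) as $W/B\to\infty$ gives

$$\frac{\Gamma(\rho W)}{BW}\to1-\rho+\rho\log\rho<1.$$

By (∗), $R^*\le(\rho+o(1))W$. Let $\rho\to0$. ∎

**Proving Theorem 3:** Let $J=\min\{\kappa,\log(1/b)\}$, which tends to infinity. Fix $\epsilon\in(0,1/4)$.

*Achievability.* Uniformly random play lasts at least $B$ rounds and earns at least $\nu^*/A$ per round. Hence $R^*\ge bW/A$. This suffices when $\log(1/b)\le(1+4\epsilon)\kappa$.

Otherwise, tune TPD to $W_1=(1-\epsilon)W$ and $R=W_1e^{-(1+3\epsilon)\kappa}$. Then $\varepsilon\le2e^{-\epsilon\kappa}\to0$. Also $\beta\to0$, because $B^2\ge\Xi/\kappa\ge T\log N/\log T$. Lemma 1(c), applied with $W_1$, gives $\Gamma_0\ge(1+\epsilon)\Xi$ for large $T$. Lemma 6(ii) then gives $R^*\ge R/2$.

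In both cases $\log(W/R^*)\le(1+4\epsilon)J+O(1)$.

*Lower bound.* Apply Lemma 7 with $R=We^{-(1-\epsilon)J}$ and $\gamma=\epsilon/(2J)$. By Lemma 1(c),

$$\chi\le\big((1-\epsilon)e^{\epsilon/2}+o(1)\big)\log N,\qquad\chi/B=O(b\log(1/b))=o(1).$$

Here $(1-\epsilon)e^{\epsilon/2}<1$, and $\log(AT)/\gamma=O(\log^2T)=o(\log N)$. Thus $R^*\le R+3bW\le4R$. Let $\epsilon\to0$. ∎

## 6 REALIZABLE MODELS AND NUMERICAL VALUES

The same answers hold when the learner is given models in place of policies. The proof is in Appendix D.

**Corollary 2** *Suppose that the learner is given $N$ candidate pairs $(r,\boldsymbol c)$, one of which is true, and that $\nu^*$ is the optimum over all policies. If $K\log(KT)=o(\log N)$, the bounds on $R^*$ in Theorems 1–3 remain true. The context distribution need not be known.*

Table 2 evaluates Corollary 1(a). Its entries are roots of the limiting equation, not simulation results.

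| $B/\sqrt{(A-1)T\log N}$ | 0.5 | 1 | 2 | 4 | 10 |
|---|---|---|---|---|---|
| Best guaranteed fraction of OPT | 0.005 | 0.13 | 0.43 | 0.68 | 0.86 |

Table 2: The optimal competitive ratio when $\mathrm{OPT}=B$.

## 7 CONCLUSIONS

For $\mathrm{OPT}\le B$, one information equation gives the minimax reward of CBwK from the critical budget up to $B=o(T)$. For $\mathrm{OPT}\gg B$, there is a sharp threshold at $B\cdot\mathrm{OPT}=(A-1)T\log N$.

Three questions remain open.

- When $R_0>B$, we have the threshold but not the exact curve. As $\kappa\to0$, our regret bounds in that case differ by a factor $\sqrt2$.
- TPD is tuned to $W$. We have not shown that one tuning attains the whole curve.
- TPD enumerates the policies. We do not know whether an oracle-efficient algorithm can attain the same constants.

## A PROOF OF LEMMA 1

(a) The map $R\mapsto(R+B)\,\mathrm{kl}(v,R/(R+B))$ is the perspective of a convex function composed with an affine map, so it is convex. It is positive on $(0,W)$, vanishes at $W$, and diverges at $0$. It is therefore strictly decreasing.

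(b) Let $C=\sqrt{vy}+\sqrt{(1-v)(1-y)}$. Jensen's inequality gives

$$\mathrm{kl}(v,y)\ge-2\log C\ge1-C^2=\big(\sqrt{v(1-y)}-\sqrt{y(1-v)}\big)^2.$$

Multiplying by $(R+B)(W+B)$ gives the lower bound. The upper bound follows from $\mathrm{kl}(v,y)\le(v-y)^2/(y(1-y))$ and

$$(R+B)(W+B)\frac{(v-y)^2}{y(1-y)}=\frac{B(W-R)^2}R\cdot\frac{R+B}{W+B}.\tag{11}$$

(c) When $W\le B$, the subtracted term in the bracket of (1) lies between $0$ and $(W+B)W/B\le2W$.

(d) Taylor's theorem gives $\mathrm{kl}(v,y)=(v-y)^2/(2z(1-z))$ for some $z\in[y,v]$. Both $z/y$ and $(1-z)/(1-y)$ lie in $[R/W,W/R]$. Now use (11). ∎

## B PROOF OF LEMMA 2

### B.1 SUPPORTING LINES

Put $m=\mu/(1+\mu)$ and $s=(1+\mu)\alpha$. Then

$$\frac{g_\mu(\alpha)}{1+g_\mu(\alpha)}=Y(s):=\frac{e^{ms}-1}{e^s-1}.$$

Suppose that $Y(s)\ge\ell-hs$ for all $s>0$, where $0<\ell<1$ and $h>0$. Rearranging gives $(1-\ell+hs)\,g_\mu(\alpha)\ge\ell-hs$. So (2) holds with

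$$\lambda=\frac\ell{1-\ell},\qquad\theta=\frac{(1+\mu)h}{1-\ell},\tag{12}$$

with equality wherever the line touches $Y$.

Concavity gives $1-e^{-ms}\ge m(1-e^{-s})$. Hence $Y(s)\ge me^{-(1-m)s}\ge m-m(1-m)s$. By (12), the triple $(\mu,\mu,\mu)$ is always admissible. Taking $\mu=\sqrt{RW}/B$ gives (4) with $\Gamma_0=B(\sqrt W-\sqrt R)^2$.

### B.2 THE TANGENT WHEN $R\le B$

Now $y\le1/2$. Choose

$$\alpha_0=\log\frac vy,\qquad\mu=\frac1{\alpha_0}\log\frac{1-y}{1-v},\qquad s_0=(1+\mu)\alpha_0=\log\frac WR.$$

Then $g_\mu(\alpha_0)=R/B$ and $Y(s_0)=y$. Let $\ell-hs$ be the tangent to $Y$ at $s_0$. We show that it lies below $Y$ on $(0,\infty)$, although $Y$ need not be convex there.

**Step 1: the tangent.** Put $\sigma^2=y(1-y)$, and define

$$\psi(s)=\log(1-y+ye^s)-ys,\qquad G(s)=ys+\frac s{e^s-1}.$$

Then $\psi'(s)=\sigma^2s/G(s)$ and $\psi(s_0)=(m-y)s_0$. Differentiating $e^{ms}=1+Y(s)(e^s-1)$ at $s_0$ gives

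$$h=\sigma^2\Big(1-\frac{\psi(s_0)}{s_0\psi'(s_0)}\Big),\qquad\ell=y+hs_0.$$

Since $\psi$ is strictly convex and $\psi(0)=0$, we have $h>0$.

**Step 2: $\ell<m$.** By Step 1,

$$s_0(m-\ell)=(1+G(s_0))\psi(s_0)-\sigma^2s_0^2.$$

It suffices to show that $\psi(s)-\sigma^2s^2/(1+G(s))>0$ for $s>0$. This function vanishes at $0$, and its derivative is

$$\frac{\sigma^2s}{G(1+G)^2}\,\big[1-G\,(G-sG')\big].$$

With $z=s/2$,

$$G=(2y-1)z+z\coth z\le z\coth z,\qquad G-sG'=\frac{z^2}{\sinh^2z}.$$

The bracket is therefore positive by Lazarević's inequality, $\sinh^3z>z^3\cosh z$ for $z>0$.

To check that inequality, compare the coefficients of $z^n/n!$ for odd $n\ge3$. They are $(3^n-3)/4$ and $n(n-1)(n-2)$. These agree for $n=3,5$, and the first is larger for $n\ge7$.

**Step 3: the tangent is a supporting line.** Let $F(s)=e^{ms}-1-(\ell-hs)(e^s-1)$ on $\mathbb R$. The function

$$e^{-s}F''(s)=m^2e^{-(1-m)s}+hs+2h-\ell$$

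has a positive second derivative. By Rolle's theorem, $F$ has at most four real zeros, counted with multiplicity.

It has a double zero at $s_0$ and a zero at $0$. Since $F'(0)=m-\ell>0$ and $F(s)\to+\infty$ as $s\to-\infty$, it also has a negative zero. These account for all four. So $F$ does not change sign on $(0,\infty)$, and $F\ge0$ there. Thus (12) defines an admissible triple.

**Step 4: the relations (4).** Equality in (2) at $\alpha_0$ gives $\lambda B-R=\theta\alpha_0(R+B)>0$. The definition of $\mu$ gives $\alpha_0(W-\mu B)=(W+B)\,\mathrm{kl}(v,y)>0$. Together these give $(\lambda B-R)(W-\mu B)=\theta\,\Gamma(R)$.

Finally, write $g=g_\mu$. We have

$$-\frac{g'(\alpha)}{g(\alpha)}=\frac{e^\alpha}{e^\alpha-1}-\frac\mu{e^{\mu\alpha}-1}\ge\Big(\frac12+\frac1\alpha\Big)-\frac1\alpha=\frac12.$$

The function $(1+\theta\alpha)g(\alpha)+\theta\alpha$ is minimized at $\alpha_0$. At that point, $\theta(1+g)=-(1+\theta\alpha_0)g'\ge g/2$. Hence $\theta\ge y/2$. ∎

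## C PROOF OF LEMMA 7

### C.1 THE INSTANCES

The actions are $0,1,\dots,A-1$, and action $0$ is null. A context is a vector $x\in\{0,\dots,A-1\}^N$ with independent coordinates. Each coordinate takes each nonzero value with probability $q$. Policy $j$ plays $x_j$.

Call a non-null play a *pull*. A pull either succeeds, with reward $1$ and cost $0$, or fails, with reward $0$ and cost $1$. Only the first resource is used.

In instance $j$, a pull of action $a$ is *marked* if $a=x_j$. Marked pulls succeed with probability $v$, and other pulls succeed with probability $y$.

Policy $j$ has mean reward $W/T$ and mean cost $b$. Moreover, $r\le(W/B)c^{(1)}$ pointwise. So $\mathrm{OPT}=W$, even over all policies.

Fix a possibly randomized learner, and let it play $0$ after stopping. Draw all $T$ contexts in advance, and let $X_j$ be the sequence of their $j$th coordinates. Let $H$ be the sequence of actions and outcomes, without the contexts. Let $U\le T$ be the number of successes.

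Write $P_j$ for the law of $(X_j,H)$ in instance $j$. Write $Q_j$ for its law in the reference instance, in which every pull succeeds with probability $y$. Then $P_j=\Lambda Q_j$. Here $\Lambda$ is the product, over marked pulls, of a factor $f$ equal to $v/y$ for a success and $(1-v)/(1-y)$ for a failure. As a function of $(X_j,H)$, $\Lambda$ is the same for every $j$.

### C.2 A LEARNER THAT IGNORES CONTEXTS

Let $Q'$ be the product of the two marginals of $Q_j$. It does not depend on $j$. The sequences $X_1,\dots,X_N$ are independent, and $H$ takes at most $(2A)^T$ values. Superadditivity of mutual information, applied in the reference instance, gives

$$\sum_j\mathrm{KL}(Q_j\|Q')=\sum_jI(X_j;H)\le I(X_1,\dots,X_N;H)\le T\log(2A).$$

Fix $j$ with $\mathrm{KL}(Q_j\|Q')\le T\log(2A)/N$.

Define $P'=\Lambda Q'$. The reference law of $H$ factors into kernels for $a_t$ given earlier actions and outcomes, and Bernoulli($y$) probabilities for the pulls. Multiplication by $\Lambda$ replaces $y$ by $v$ on marked pulls. Hence $P'$ is the law of $(X_j,H)$ in instance $j$ for a learner that uses these kernels and never sees a context.

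Under $P'$, each pull is marked with probability $q$ given the past, and there are at most $B$ failures. Each pull succeeds with probability $\bar y=(1-q)y+qv$. By optional stopping and convexity of $z/(1-z)$,

$$\mathbb E_{P'}U\le B\frac{\bar y}{1-\bar y}\le R+q(W-R).\tag{13}$$

### C.3 THE LIKELIHOOD RATIO

Let $C_\gamma=\gamma(1+\gamma)(W/R)^\gamma$. For $0<z\le W/R$,

$$z^{1+\gamma}-1-(1+\gamma)(z-1)\le C_\gamma\,(z\log z-z+1).$$

Indeed, both sides vanish to first order at $1$, and their second derivatives satisfy the same inequality. Apply this with $z=f\le v/y\le W/R$, and average over a Bernoulli($y$) outcome. This gives $\mathbb E_{\mathrm{Ber}(v)}f^\gamma\le1+C_\gamma\,\mathrm{kl}(v,y)$.

Put $\zeta=1-\gamma\chi/B\in(0,1)$. Let $\Lambda_t$ be the partial product defining $\Lambda$, and let $n_t$ count failures through round $t$. Under $P'$, a pull multiplies $\Lambda_t^\gamma\zeta^{n_t}$ by a factor whose conditional mean is at most

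$$1+q\,C_\gamma\,\mathrm{kl}(v,y)-(1-\zeta)(1-q)(1-y)=1.$$

The equality is the definition of $\chi$. So this process is a supermartingale. Since $n_T\le B$,

$$\mathbb E_{P'}\Lambda^\gamma\le\zeta^{-B}\le\exp\Big(\frac{\gamma\chi}{1-\chi/B}\Big).$$

Define $M$ by $\log M=\chi/(1-\chi/B)+\log(2T^2)/\gamma$. Markov's inequality gives

$$P'(\Lambda>M)\le\frac1{2T^2}.\tag{14}$$

The hypothesis on $N$ and $T\ge2$ give $N\ge16MT^5\log(2A)$.

### C.4 TRANSFER TO THE ACTUAL LEARNER

Let $V=\Lambda\,\mathbf 1\{\Lambda\le M\}(1-U/T)$. Then $0\le V\le M$, and its mean under each of $Q_j$ and $Q'$ is at most $1$.

Use the triangle inequality in $\ell_2$ and the standard bound $\sum(\sqrt{Q_j}-\sqrt{Q'})^2\le\mathrm{KL}(Q_j\|Q')$. They give

$$\Big|\sqrt{\mathbb E_{Q_j}V}-\sqrt{\mathbb E_{Q'}V}\Big|\le\sqrt{M\,\mathrm{KL}(Q_j\|Q')}\le\frac1{4T^2}.$$

The two means therefore differ by at most $1/(2T^2)$. With (14),

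$$1-\frac{\mathbb E_{P_j}U}T\ge\mathbb E_{Q_j}V\ge\mathbb E_{Q'}V-\frac1{2T^2}\ge1-\frac{\mathbb E_{P'}U}T-\frac1{T^2}.$$

By (13), the learner earns at most $R+q(W-R)+1/T$ in instance $j$. ∎

## D PROOF OF COROLLARY 2

The instances of Appendix C form a class of $N$ models, and their optimum over all policies is $W$. So the lower bounds carry over.

For the upper bounds, take an $\ell_1$-net $\Omega$ of radius $T^{-2}$ in the simplex on $\{0,\dots,K\}$, with $\log|\Omega|=O(K\log(KT))$. For each model and each $\omega\in\Omega$, include in $\Pi$ a policy that maximizes $\omega_0r(x,a)-\sum_{k\ge1}\omega_kc^{(k)}(x,a)$ in every context. Then $\log|\Pi|\le(1+o(1))\log N$.

Write $r(\pi)$ and $c^{(k)}(\pi)$ for the true means per round of a policy $\pi$. Let

$$z(\pi)=\big(r(\pi)-\nu^*,\ b-c^{(1)}(\pi),\dots,b-c^{(K)}(\pi)\big)\in[-1,1]^{K+1}.$$

An optimal policy has $z\ge0$. Hence the true model's greedy policy for $\omega\in\Omega$ has $\langle\omega,z\rangle\ge0$. For every $\omega$ in the simplex, some $\pi\in\Pi$ therefore has $\langle\omega,z(\pi)\rangle\ge-T^{-2}$. By the minimax theorem, some mixture of $\Pi$ has mean reward at least $\nu^*-T^{-2}$ and mean costs at most $b+T^{-2}$.

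Use this mixture in (8). It lowers $D$ by at most $(1+2\mu)/T\le3W/T=o(1)$. By (10), this is negligible in Theorems 1 and 2. In Theorem 3, the margin $W-W_1=\epsilon W$ keeps $D\ge0$.

Finally, $\Xi$ grows by a factor of at most $1+o(1)$. By convexity of $\Gamma$ and $\Gamma(W)=0$, so does $W-R_0$. The bounds of Theorems 2 and 3 are unaffected by such a change in $\kappa$. ∎
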